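# A Short Uniform Completeness Proof for Farjami's Algebraic Input/Output Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Farjami characterized eight input/output operations on Boolean algebras by proof systems without the AND rule. This article proves his soundness and completeness theorem by a single argument, for arbitrary sets of norms and inputs. The countermodel is always the set of inputs from which the given output is not derivable, and Zorn's lemma is not needed. The argument works over any preorder, with a binary operation when OR is present, and for any selection of the six rules involved. Short proofs are also given for his extensions by AND and CT, with equal Boolean terms identified, and for his embedding into higher-order logic, with the norms taken as premises.

## 1. Introduction

Makinson and van der Torre [1] developed input/output (I/O) logic as a theory of reasoning with conditional norms. Within the LogiKEy framework of Benzmüller, Parent and van der Torre [2], Farjami [3] studied algebraic I/O operations in which upward closure takes the place of logical consequence (see also [4]). His main theorem [3, Theorem 1] matches eight such operations with eight proof systems. His results on obligations, abstract logics and higher-order logic (HOL) rest on this theorem or its proof.

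The proof in [3] consists of six separate soundness and completeness arguments. Completeness is obtained by three methods: explicit derivations for the simplest operations, Zorn's lemma for the basic operation, and a set generated from the input for the reusable operation. This article replaces all three by one definition. For an output $x$, take

$$V_x=\{a : (a,x)\text{ is not derivable}\}.$$

The conditions that the semantics imposes on $V_x$ follow by reading the rules contrapositively. Soundness is one induction. No result on I/O logic is assumed.

Section 2 states the main theorem. Section 3 adds the rules AND and CT, and Section 4 passes to abstract logics and arbitrary selections of the rules of Section 2. Section 5 treats the embedding into HOL. Section 6 compares the proof with earlier work, and Section 7 concludes. The whole proof of the main theorem is in Appendix A. Appendices B and C contain the proofs for Sections 3 and 5.

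## 2. Permissive norms: input/output operations

Let $\mathcal B$ be a Boolean algebra with universe $B$. Let $P$ be either $B$ or, as in [3], the set $Ter(B)$ of Boolean terms over $B$. Write $a\equiv b$ when $a$ and $b$ name the same element, and $a\le b$ when $a\wedge b\equiv a$. Then $\le$ is a preorder, and $a\equiv b$ iff $a\le b\le a$.

A *normative system* is a relation $N\subseteq P\times P$. A pair $(a,x)$ has *body* $a$ and *head* $x$. For any relation $E$ on $P$ and any $A\subseteq P$, put

$$E(A)=\{x : (a,x)\in E\text{ for some }a\in A\},\qquad E(a)=E(\{a\}).$$

The images of $A$ under $\le$ and $\equiv$ are written $Up(A)$ and $Eq(A)$. A set $V$ is *saturated* if $V=Up(V)$ and $a\vee b\in V$ implies $a\in V$ or $b\in V$.

**Definition 1 (Proof system [3]).** Consider the following rules.

- *Input rules.*
  - EQI: from $(a,x)$ infer $(b,x)$, if $b\equiv a$.
  - SI: from $(a,x)$ infer $(b,x)$, if $b\le a$.
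  - OR: from $(a,x)$ and $(b,x)$ infer $(a\vee b,x)$.
- *Output rules.*
  - EQO: from $(a,x)$ infer $(a,y)$, if $x\equiv y$.
  - WO: from $(a,x)$ infer $(a,y)$, if $x\le y$.
- *Transitivity.*
  - T: from $(a,x)$ and $(x,y)$ infer $(a,y)$.

For a set $X$ of rules, $derive_X(N)$ is the least relation that includes $N$ and is closed under $X$. The image of $A$ under this relation is $derive_X(N,A)$.

Thus $x\in derive_X(N,A)$ means that $(a,x)$ is derivable for a single element $a\in A$.

**Definition 2 (Semantics [3]).** The operations $out_i$ and their rule sets $X_i$ are as follows. Write $derive_i$ for $derive_{X_i}$.

| $i$ | $out_i(N,A)$ | $X_i$ |
|---|---|---|
| $R$ | $Eq(N(A))$ | EQO |
| $L$ | $N(Eq(A))$ | EQI |
| $0$ | $Eq(N(Eq(A)))$ | EQI, EQO |
| $I$ | $Eq(N(Up(A)))$ | SI, EQO |
| $II$ | $Up(N(Eq(A)))$ | EQI, WO |
| $1$ | $Up(N(Up(A)))$ | SI, WO |
| $2$ (basic) | $\bigcap\{Up(N(V)) : A\subseteq V,\ V\text{ saturated}\}$ | SI, WO, OR |
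| $3$ (reusable) | $\bigcap\{Up(N(V)) : A\subseteq V=Up(V)\supseteq N(V)\}$ | SI, WO, T |

**Theorem 1 (Soundness and completeness; [3, Theorem 1]).** *For each of the eight indices $i$, every $N\subseteq P\times P$ and every $A\subseteq P$,*

$$out_i(N,A)=derive_i(N,A).$$

**Example 1.** Let $p,q,r$ be free generators, $N=\{(p,r),(q,r)\}$ and $i=2$. Then $V_r=\{a : a\not\le p\vee q\}$. This saturated set excludes $r$ from the output of every input set that does not derive it. It contains $r$ and $\neg r$ but not $r\wedge\neg r$. Saturated sets need not be filters, which is why no prime filter has to be constructed.

## 3. Obligatory norms: input/output operations

For obligations, two more rules are used.

- AND: from $(a,x)$ and $(a,y)$ infer $(a,x\wedge y)$.
- CT: from $(a,x)$ and $(a\wedge x,y)$ infer $(a,y)$.

Superscripts on $derive_i$ name the rules added to $X_i$. In this section $P=B$, so terms naming the same element are identified. The definition below requires this reading: from $(a,p)$ and $(a,q)$, the rules AND and WO give $(a,\neg\neg(p\wedge q))$, whose head is not literally a conjunction.

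**Definition 3 (Semantics [3]).** Starting from an operation $F_0$ on subsets of $B$, the AND iteration and the CT iteration are given respectively by

$$F_{n+1}(A)=F_n(A)\cup\{x\wedge y : x,y\in F_n(\{a\}),\ a\in A\},$$

$$F_{n+1}(A)=F_n(A)\cup\{y : x\in F_n(\{a\}),\ y\in F_n(\{a\wedge x\}),\ a\in A\}.$$

The result of an iteration is $A\mapsto\bigcup_nF_n(A)$. Applied to $out_i(N,\cdot)$, they give $out_i^{AND}(N,\cdot)$ and $out_i^{CT}(N,\cdot)$. The AND iteration applied to $out_i^{CT}(N,\cdot)$ gives $out_i^{CT,AND}(N,\cdot)$.

**Theorem 2 ([3, Theorem 2]).** *For all $N\subseteq B\times B$ and $A\subseteq B$:*

1. *$out_i^{AND}(N,A)=derive_i^{AND}(N,A)$ for $i\in\{II,1,2\}$;*
2. *$out_i^{CT}(N,A)=derive_i^{CT}(N,A)$ for $i\in\{I,II,1\}$;*
3. *$out_1^{CT,AND}(N,A)=derive_1^{CT,AND}(N,A)$.*

## 4. I/O mechanism over abstract logics

An abstract logic is an algebra with a closure operator $C$ on its universe $P$. Putting $a\le b$ iff $b\in C(\{a\})$ gives a preorder. Definitions 1 and 2 make sense over any preorder, with $a\equiv b$ meaning $a\le b\le a$, provided that a binary operation $\vee$ is available when OR is used.

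**Theorem 3 (Soundness and completeness).** *Let $(P,\le)$ be a preordered set, equipped with an arbitrary binary operation $\vee$ when OR is used. Then Theorem 1 holds over $P$. More generally, for every set $X$ of rules from Definition 1, $derive_X(N,A)$ equals the intersection $out_X(N,A)$ defined in equation (1) of Appendix A.*

This includes [3, Theorem 3], without the introduction and elimination laws assumed there for $\vee$.

**Example 2.** The system $X=\{\mathrm{SI},\mathrm{WO},\mathrm{OR},\mathrm{T}\}$ is not among the eight. Theorem 3 gives

$$derive_X(N,A)=\bigcap\{Up(N(V)) : A\subseteq V,\ V\text{ saturated},\ N(V)\subseteq V\}.$$

## 5. Semantical embedding of input/output logic into HOL

Let $Fm$ be the set of propositional formulas, preordered by classical consequence, and let $N\subseteq Fm\times Fm$. For a valuation $v$ in a Boolean algebra, put $N^v=\{(v(\alpha),v(\beta)) : (\alpha,\beta)\in N\}$.

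Following [3], translate each formula $\varphi$ into a HOL term $\lfloor\varphi\rfloor$ of the individual type $\iota$, using a constant for each propositional variable and each Boolean operation. The order on $\iota$ is defined from the meet constant. A further constant $\mathsf n$ of type $\iota\to\iota\to o$ stands for the norms. With $a=\lfloor\varphi\rfloor$ and $x=\lfloor\psi\rfloor$, define the HOL formulas $d_i(\varphi,\psi)$ by

$$\begin{aligned}
d_I&:\quad \exists y\,(a\le y\wedge \mathsf n\,y\,x),\\
d_{II}&:\quad \exists u\,(\mathsf n\,a\,u\wedge u\le x),\\
d_1&:\quad \exists y\,\exists u\,(a\le y\wedge \mathsf n\,y\,u\wedge u\le x),\\
d_i&:\quad \forall V\,\big(V a\wedge S_iV\to\exists y\,\exists u\,(Vy\wedge \mathsf n\,y\,u\wedge u\le x)\big)\qquad(i=2,3).
\end{aligned}$$

Here $S_2V$ says that $V$ is saturated, and $S_3V$ says that $V$ is upward closed and includes its image under $\mathsf n$. Both quantify over individuals only. Let $\Sigma_N$ consist of the Boolean algebra identities and the formulas $\mathsf n\lfloor\alpha\rfloor\lfloor\beta\rfloor$ for $(\alpha,\beta)\in N$.

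**Theorem 4 (Soundness and completeness of the embedding; cf. [3, Theorems 6 and 11]).** *For $i\in\{I,II,1,2,3\}$, the following are equivalent:*

- *(a) $(\varphi,\psi)\in derive_i(N)$;*
- *(b) $v(\psi)\in out_i(N^v,\{v(\varphi)\})$ for every valuation $v$ in every Boolean algebra;*
- *(c) $d_i(\varphi,\psi)$ holds in every Henkin model of $\Sigma_N$.*

This formulation differs from the printed one in two respects. First, [3] lists only the Boolean identities as premises. The norms must also be supplied, since otherwise an empty $\mathsf n$ refutes every $d_i$. Second, the HOL terms displayed there for $I$ and $II$ are interchanged. The formulas above follow Definition 2.

## 6. Related work

The closest argument is Farjami's own proof for $out_2$ [3, Appendix B]. It follows the maximal-set method of [1]; saturated sets also appear in the intuitionistic I/O logic of Parent, Gabbay and van der Torre [5]. Farjami uses Zorn's lemma to extend $A$ to a maximal set $V$ with $x\notin derive_2(N,V)$, and verifies saturation by contraposing SI and OR. That use of contraposition is retained here.

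The first simplification is that $x\notin derive_X(N,V)$ just says $V\subseteq V_x$. The maximal set can therefore be written down. The second is that this same set serves for every other system. In particular, for $out_3$, [3] treats a single input $a$ by forming $Up(\{a\}\cup derive_3(N,\{a\}))$ and making two case distinctions, with four derivations. Here the required closure of $V_x$ takes one application of T, and arbitrary input sets are covered at once.

Several ingredients are familiar. Sun [6, 7] studied the semantics of I/O rules one at a time. The invariant used for soundness has the form of validity in Bochman's bimodels [8]. The bodies related to a fixed head form an ideal in a subordination algebra, and De Domenico et al. [9, 10] have connected these algebras with I/O logic. For $out_2$, the set $V_x$ is the complement of such an ideal, which here may be empty.

Other approaches to I/O semantics address different statements. In [9, 10], outputs are defined by closure under rules and then characterized by modal operators. Stolpe [11] uses concept lattices. Ciabattoni and Rozplokhas [12] obtain a uniform possible-worlds semantics from sequent calculi, for systems with AND over classical logic.

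No new method is claimed for Theorems 2 and 4. The idea of postponing AND is due to Makinson and van der Torre [1, Observation 18], and [3] also postpones CT. Appendix B checks the required facts directly. Appendix C follows the passage between algebras and Henkin models in [3]. An earlier embedding, through modal logic, is given in [13].

## 7. Conclusion

Farjami's eight characterizations follow from one induction and one explicit countermodel. The proof needs neither the axiom of choice nor any Boolean identity beyond the fact that $\le$ is a preorder. It therefore also covers abstract logics, with an operation $\vee$ where needed, and every combination of EQI, SI, OR, EQO, WO and T.

## Appendix A

### Proof for Theorems 1 and 3

Let $P$ be a preordered set and $X$ a set of rules from Definition 1. Let $O$ be $Up$ if $X$ contains WO, $Eq$ if it contains EQO but not WO, and the identity otherwise. Call $V\subseteq P$ *admissible* if:

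- (i) whenever $V$ contains the body of the conclusion of an instance of an input rule in $X$, it contains the body of some premise;
- (ii) $O(N(V))\subseteq V$, in case $X$ contains T.

Put

$$out_X(N,A)=\bigcap\{O(N(V)) : A\subseteq V,\ V\text{ admissible}\}.\tag{1}$$

For EQI, condition (i) says $V=Eq(V)$. For SI it says $V=Up(V)$, and for SI and OR together it says that $V$ is saturated. So for $X_2$ and $X_3$, equation (1) defines $out_2$ and $out_3$; note that an upward-closed $V$ includes $Up(N(V))$ iff it includes $N(V)$. For the other six $X_i$, the set $A$ has a least admissible superset, namely $A$, $Eq(A)$ or $Up(A)$. Since $O(N(V))$ is monotone in $V$, equation (1) again gives $out_i$.

It remains to prove $out_X(N,A)=D(A)$, where $D=derive_X(N)$.

#### Soundness: $D(A)\subseteq out_X(N,A)$

Let $V\supseteq A$ be admissible and put $W=O(N(V))$. By induction on derivations, every $(a,x)\in D$ satisfies

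$$a\in V\ \Longrightarrow\ x\in W.$$

Pairs in $N$ satisfy this because $N(V)\subseteq W$. Input rules preserve it by (i), since they leave the head unchanged. Output rules preserve it because $O(W)=W$. For T, with premises $(a,x)$ and $(x,y)$, if $a\in V$ then $x\in W\subseteq V$ by (ii), and so $y\in W$. Hence $D(A)\subseteq W$.

#### Completeness: $out_X(N,A)\subseteq D(A)$

Let $x\notin D(A)$ and put

$$V=V_x=\{a\in P : (a,x)\notin D\}.$$

Then $A\subseteq V$ and $x\notin D(V)$. As $D$ includes $N$ and is closed under the output rules in $X$, we have $O(N(V))\subseteq D(V)$. So $x\notin O(N(V))$, and it suffices to see that $V$ is admissible.

- (i) The input rules apply with any head, in particular $x$. If the conclusion $(b,x)$ of such a rule in $X$ is not in $D$, then some premise $(a,x)$ is not in $D$.
- (ii) Suppose that $X$ contains T, and let $y\in O(N(V))\subseteq D(V)$. Then $(a,y)\in D$ and $(a,x)\notin D$ for some $a$. By T, $(y,x)\notin D$, that is, $y\in V$.

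Thus $x\notin out_X(N,A)$. ∎

## Appendix B

### Proof for Theorem 2

For a relation $E$ on $B$, let $E^{CT}$ and $E^{AND}$ be its closures under CT alone and AND alone. Put $D=derive_i(N)$, so that $out_i(N,A)=D(A)$ by Theorem 1.

If $F_n$ in Definition 3 is the image map of a relation, then $F_{n+1}$ is the image map of that relation enlarged by one round of the rule. The three operations are therefore the image maps of $D^{AND}$, $D^{CT}$ and $(D^{CT})^{AND}$. Each of these relations includes $N$ and consists of pairs derivable in the corresponding system. So it suffices to show that each closure step preserves the rules already present. The rules EQI and EQO are trivial on $B$.

#### Adding CT

Let $(a,y)$ be obtained from $(a,x),(a\wedge x,y)\in E$.

- *SI.* If $E$ is closed under SI and $b\le a$, then $(b,x),(b\wedge x,y)\in E$. These give $(b,y)$ in the same round.
- *WO.* If $E$ is closed under WO and $y\le z$, then $(a,x),(a\wedge x,z)\in E$. These give $(a,z)$ in the same round.

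Each round thus preserves each of these rules, and so does the union of the rounds. This proves part 2.

#### Adding AND

Let $E$ be closed under WO. The set $E^{AND}(a)$ consists of the meets $\bigwedge G$ with $G\subseteq E(a)$ finite and nonempty.

- *WO.* If $\bigwedge G\le z$, then $z=\bigwedge_{g\in G}(g\vee z)$, and each $g\vee z$ lies in $E(a)$.
- *SI.* If $E$ is closed under SI and $b\le a$, then $E(a)\subseteq E(b)$. Hence $E^{AND}(a)\subseteq E^{AND}(b)$.
- *OR.* Suppose that $E$ is closed under OR and $x=\bigwedge G=\bigwedge H$, with $G\subseteq E(a)$ and $H\subseteq E(b)$ finite and nonempty. Then $x=\bigwedge_{g\in G,\,h\in H}(g\vee h)$, and each $g\vee h$ lies in $E(a)\cap E(b)\subseteq E(a\vee b)$.
- *CT.* Suppose that $E$ is closed under SI and CT. Then $E(c\wedge g)=E(c)$ whenever $g\in E(c)$. If $x=\bigwedge G\in E^{AND}(a)$, adjoining the members of $G$ to $a$ one at a time gives $E(a\wedge x)=E(a)$. Hence $E^{AND}(a\wedge x)=E^{AND}(a)$.

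Taking $E=D$ proves part 1. Taking $E=D^{CT}$ with $i=1$ proves part 3. ∎

## Appendix C

### Proof for Theorem 4

Two standard facts are used. Boolean valuations send classical consequence to the order of the algebra. The quotient $Fm/{\equiv}$ is a Boolean algebra, with operations and order induced by those of $Fm$.

**(a) implies (b).** A valuation preserves $\le$, $\equiv$ and $\vee$, so it maps a derivation from $N$ to a derivation from $N^v$. Apply Theorem 1.

**(b) implies (c).** In a Henkin model of $\Sigma_N$, the individuals form a Boolean algebra, the constants determine a valuation $v$, and $\mathsf n$ denotes a relation $M\supseteq N^v$. By Theorem 1, $out_i$ is monotone in the normative system. So (b) gives $v(\psi)\in out_i(M,\{v(\varphi)\})$.

For $i\in\{I,II,1\}$, this is what $d_i$ says. For $i\in\{2,3\}$, it says that the implication in $d_i$ holds for every set $V$ of individuals. In particular, the implication holds for the sets present in the model.

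**(c) implies (a).** Take the full HOL model over $Fm/{\equiv}$ in which $\lfloor\alpha\rfloor$ denotes the class $[\alpha]$ and $\mathsf n$ denotes

$$M=\{([\alpha],[\beta]) : (\alpha,\beta)\in N\}.$$

It satisfies $\Sigma_N$, so (c) gives $[\psi]\in out_i(M,\{[\varphi]\})$. By Theorem 1, $([\varphi],[\psi])\in derive_i(M)$.

For the five indices considered, $derive_i(N)$ is closed under EQI and EQO. Membership in it therefore depends only on equivalence classes. The induced relation on $Fm/{\equiv}$ includes $M$ and is closed under $X_i$, so it contains $([\varphi],[\psi])$. Hence $(\varphi,\psi)\in derive_i(N)$. ∎
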